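\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\J}{\mathcal J}
\newcommand{\M}{\mathcal M_\beta}

\title{Global Convergence of Momentum Consensus-Based Optimization:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent
We give a short proof that the Momentum Consensus-Based Optimization (M-CBO) method of Lyu and Chen converges to the optimal policy in the mean-field law. A \emph{backward heat kernel}, carried along the drift, bounds the normalizing constant of the consensus policy from below. This replaces the mollifier estimate and all the case distinctions of the original argument. The original theorem is \emph{false as printed}, because it requires the energy to decay faster than the variance of the noise. We prove it with corrected parameter conditions and under weaker assumptions on the cost. We also show that the corrections are necessary, and we compute the low-temperature limit of the energy for all parameters.

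\section{Introduction}

Stochastic control problems in high dimension are often solved by parameterizing the policy and minimizing the resulting nonconvex cost; see the survey~\cite{HL}. Consensus-based optimization (CBO)~\cite{PTTM,CCTT} needs only values of the cost for this purpose. Building on~\cite{CJL}, Lyu and Chen~\cite{LC} introduced a version with momentum and additive noise, called M-CBO. Their main theoretical result~\cite[Theorem~4]{LC} says that, at a sufficiently low temperature, the mean-field law approaches the optimal policy exponentially fast until a prescribed accuracy is reached.

Their argument follows the scheme of Fornasier, Klock and Riedl~\cite{FKR}, which combines an energy inequality, a quantitative Laplace principle, and a lower bound for the mass of a small ball around the minimizer. Most of the work lies in the mass bound, where a compactly supported mollifier is differentiated twice and the result is estimated on three regions. The estimates are then joined by a stopping time that couples the energy to the consensus error, with three more cases. The same mollifier is still used in recent work, for example in~\cite[Proposition~C.2]{Chao}.

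Other dynamics with nondegenerate noise have since been analyzed. For first-order CBO with constant noise, Bianchi, Dragomir and Priser~\cite{BDP} write the solution as a shifted Ornstein--Uhlenbeck process and compare the consensus point with a proximal map, assuming a smooth cost and a Gaussian initial law. Fornasier, Huang, Klemenc and Malaspina~\cite{FHKM} treat general initial laws. They adapt the scheme of~\cite{FKR} using log-Sobolev and Talagrand inequalities, and they describe the law as a Gaussian convolution. Borghi, Huang and Kim~\cite{BHK} control the consensus point of a discrete second-order scheme by a mass bound and a bootstrap. These works reach infinite time horizons for their own models, which do not include M-CBO. We know of no other convergence proof for M-CBO.

In this work, we keep three ideas from~\cite{FKR,LC}: the energy functional, the splitting of the Gibbs average into a near and a far part, and continuation in time. Our contribution is to remove the estimate on balls. The Laplace principle only needs a lower bound on a Gaussian integral, and this bound follows from the sign of one quadratic form (Lemma~\ref{lem:heat}). Testing against a backward heat kernel is a classical device, familiar from the monotonicity formulas of Struwe~\cite{Struwe} and Huisken~\cite{Huisken}. Here it exploits the same linear structure as~\cite{BDP,FHKM}, but it applies directly to weak solutions. No stochastic representation, uniqueness theorem or functional inequality is needed. The convergence proof is Appendix~\ref{app:conv}, and it uses only the weak formulation in Appendix~\ref{app:weak}.

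The statement itself has to be corrected. For every parameter choice allowed in~\cite[Theorem~4]{LC}, its conclusion fails once the prescribed error is small enough. We therefore prove a corrected statement, Theorem~\ref{thm:main}, and show in Theorem~\ref{thm:sharp} that the changes are forced. Section~\ref{sec:example} gives a counterexample in closed form. All comments on~\cite{LC} refer to the arXiv version of January 2025.

\section{Problem Formulation}

A policy $\alpha(t,\mathbf x;\theta)$ is described by a parameter $\theta\in\R^D$, and $\J(\theta)$ is its expected total cost. The aim is to find the minimizer $\tilde\theta$ of $\J$. The control problem enters the analysis only through $\J$.

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The space $\mathcal P_4$ of probability measures with finite fourth moment carries the Wasserstein distance $W_4$.

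\section{Gradient-free Policy Update}

Fix $m,\gamma_1,\gamma_2>0$ and put $\gamma=\min\{\gamma_1,\gamma_2\}$. Let $\rho_t$ be the joint law of the parameter $\theta$ and the momentum $\omega$ of an agent, and let $\mu_t$ be its $\theta$-marginal. At inverse temperature $\beta>0$, the consensus policy is
\[
\M[\mu]=\frac{\int\theta\, e^{-\beta\J(\theta)}\dd\mu}{\int e^{-\beta\J(\theta)}\dd\mu}.
\]
The mean-field M-CBO equation of~\cite{LC}, with noise strength $\sigma(t)$, is
\begin{equation}\label{eq:FP}
\begin{aligned}
\partial_t\rho_t={}&-\nabla_\theta\cdot\big((\omega-\gamma_1(\theta-\M[\mu_t]))\rho_t\big)
+\nabla_\omega\cdot\big((m(\theta-\M[\mu_t])+\gamma_2\omega)\rho_t\big)\\
&+\frac{\sigma(t)^2}{2}\big(\Delta_\theta+m\Delta_\omega\big)\rho_t .
\end{aligned}
\end{equation}
We use the coordinates $z=(x,w)=(\theta-\tilde\theta,\ \omega/\sqrt m)\in\R^{2D}$ and keep the symbol $\rho_t$ for the law of $z$. Set
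\[
A=\begin{pmatrix}\gamma_1I_D&-\sqrt m\,I_D\\ \sqrt m\,I_D&\gamma_2I_D\end{pmatrix},
\qquad u_t=\M[\mu_t]-\tilde\theta,
\qquad b_t=\begin{pmatrix}\gamma_1u_t\\ \sqrt m\,u_t\end{pmatrix}.
\]
Then \eqref{eq:FP} becomes $\partial_t\rho_t=-\nabla\cdot((b_t-Az)\rho_t)+\frac12\sigma(t)^2\Delta\rho_t$. With $\ell=\sqrt{\gamma_1^2+m}$, we have
\begin{equation}\label{eq:A}
z\cdot Az=\gamma_1|x|^2+\gamma_2|w|^2\ge\gamma|z|^2,\qquad |b_t|=\ell|u_t| .
\end{equation}

\section{Convergence Analysis}

\begin{assumption}\label{ass}
The cost $\J$ and the initial law $\rho_0$ satisfy the following conditions, where $j(x)=\J(\tilde\theta+x)-\J(\tilde\theta)$.
\begin{enumerate}
\item The function $j$ is continuous, and $j(x)\le c_\J(1+|x|^2)$ for some $c_\J>0$.
\item For every $r>0$, $\inf_{|x|>r}j(x)>0$.
\item $\rho_0\in\mathcal P_4(\R^{2D})$, and its support contains the point $(\theta,\omega)=(\tilde\theta,0)$, that is, $z=0$.
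\end{enumerate}
\end{assumption}

The hypotheses of~\cite[Theorem~4]{LC} imply Assumption~\ref{ass}. They include item~3, the growth bound, and local Lipschitz continuity. They also require $j(x)\ge\eta|x|$ for $|x|\le R_0$ and $j(x)>\delta_J$ for $|x|>R_0$, with $\eta,R_0,\delta_J>0$, which gives item~2. Unlike those hypotheses, Assumption~\ref{ass} allows costs that are unbounded or differentiable at $\tilde\theta$.

By a \emph{solution on $[0,T]$} we mean any weak solution $\rho\in\mathcal C([0,T],\mathcal P_4(\R^{2D}))$ of \eqref{eq:FP} with initial law $\rho_0$; see Definition~\ref{def:weak}. We first show that the consensus policy stays near the optimal one. This needs no relation between the parameters.

\begin{theorem}\label{thm:consensus}
Let Assumption~\ref{ass} hold, let $T,\delta>0$, and let $\sigma$ be continuous and positive on $[0,T]$. There is $\beta_0$ such that, for all $\beta>\beta_0$, every solution on $[0,T]$ satisfies
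\[
|\M[\mu_t]-\tilde\theta|<\delta\qquad\text{for all }t\in[0,T].
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:conv}.
\end{proof}

Convergence of the whole law is measured, as in~\cite{LC}, by the energy
\[
E[\rho]=\frac12\int\big(|\theta-\tilde\theta|^2+m^{-1}|\omega|^2\big)\dd\rho=\frac12\int|z|^2\dd\rho .
\]

\begin{theorem}[Global convergence]\label{thm:main}
Let Assumption~\ref{ass} hold, and let $\sigma(t)=\sigma_1e^{-\sigma_2t}$ with $\sigma_1,\sigma_2>0$. Choose a rate $\kappa>0$ and a constant $E_*\ge E[\rho_0]$ such that
\begin{equation}\label{eq:cond}
\kappa\le2\sigma_2\qquad\text{and}\qquad D\sigma_1^2<(2\gamma-\kappa)E_* .
\end{equation}
For $\epsilon\in(0,E_*)$, put $T^*=\kappa^{-1}\log(E_*/\epsilon)$. There is $\beta_0$ such that, for all $\beta>\beta_0$, every solution on $[0,T^*]$ satisfies
\begin{equation}\label{eq:decay}
E[\rho_t]\le E_*e^{-\kappa t}\qquad\text{for all }t\in[0,T^*].
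\end{equation}
In particular,
\begin{equation}\label{eq:reach}
\min_{t\in[0,T^*]}E[\rho_t]\le\epsilon ,
\end{equation}
and, in the variables $(\theta,\omega)$, we have $W_2^2(\rho_t,\delta_{(\tilde\theta,0)})\le2\max\{1,m\}E_*e^{-\kappa t}$ on $[0,T^*]$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:conv}.
\end{proof}

The theorem covers all positive $m,\gamma_1,\gamma_2,\sigma_1,\sigma_2$: any rate with $\kappa\le 2\sigma_2$ and $\kappa<2\gamma$ satisfies \eqref{eq:cond} when $E_*$ is large enough. One may take $E_*=E[\rho_0]$ whenever $D\sigma_1^2<(2\gamma-\kappa)E[\rho_0]$.

Theorem~4 of~\cite{LC} asserts \eqref{eq:reach}, and \eqref{eq:decay} until the energy reaches $\epsilon$, for any $\sigma_1>0$ and $\sigma_2>1$, with
\begin{equation}\label{eq:printed}
E_*=E[\rho_0],\qquad \kappa=(1-\tau)\lambda,\qquad\lambda=\max\{m,\gamma_1\},\qquad 0<\tau<1-\frac{2\sigma_2}{\lambda}
\end{equation}
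in place of \eqref{eq:cond}. (The symbol $\rho_{T_0}$ in its formula for $T^*$ stands for $\rho_0$, as its proof shows.) Note that \eqref{eq:printed} forces $\kappa>2\sigma_2$. The discrepancy arises in the final Gr\"onwall step of that proof, where $\gamma$ is replaced by $\lambda$ and the positive contribution of the noise is dropped. Our last result shows that this step cannot be repaired without changing the statement.

\begin{theorem}[Sharpness]\label{thm:sharp}
Let Assumption~\ref{ass} hold, let $E[\rho_0]>0$, and let $\sigma(t)=\sigma_1e^{-\sigma_2t}$ with $\sigma_1,\sigma_2>0$.
\begin{enumerate}
\item[(a)] There is $c_0>0$, independent of $\beta$ and of the time horizon, such that every solution satisfies $E[\rho_t]\ge c_0e^{-2\sigma_2t}$. Hence, for any $E_*$ and any $\kappa>2\sigma_2$, \eqref{eq:reach} fails for all $\beta$ once $\epsilon$ is small enough.
\item[(b)] For each value of $E[\rho_0]>0$ there is an initial law satisfying Assumption~\ref{ass} for which \eqref{eq:decay} with $E_*=E[\rho_0]$ can hold near $t=0$ only if $D\sigma_1^2\le(2\gamma-\kappa)E_*$.
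\item[(c)] For all $T,\delta>0$ and all sufficiently large $\beta$, every solution on $[0,T]$ satisfies $|E[\rho_t]-\bar E(t)|\le\delta t$ on $[0,T]$, where
\[
\bar E(t)=\frac12\int|e^{-tA}z|^2\dd\rho_0+\frac12\int_0^t\sigma(s)^2\|e^{-(t-s)A}\|_F^2\dd s .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:sharp}.
\end{proof}

Thus the first condition in \eqref{eq:cond} is necessary. For $E_*=E[\rho_0]$, the second is, up to equality, the best condition that involves $\rho_0$ only through its energy.

Part (c) also recovers, apart from borderline cases, those instances of \eqref{eq:printed} in which the printed conclusions are true. They hold for large $\beta$ if $\bar E(t_1)<\epsilon$ for some $t_1\le T^*$ and $\bar E(t)\le E[\rho_0]e^{-\kappa t}-\delta t$ on $[0,t_1]$ for some $\delta>0$. Conversely, a $\beta$-independent upper bound on $E[\rho_t]$ that holds along solutions with $\beta\to\infty$ must also hold for $\bar E(t)$.

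\section{An Explicit Counterexample}\label{sec:example}

Take $D=1$ and $\J(\theta)=\min\{1,|\theta-2|\}$. This cost is bounded, $1$-Lipschitz, and constant on $[-1,1]$, so
\[
|\J(\theta_1)-\J(\theta_2)|\le(|\theta_1|+|\theta_2|)\,|\theta_1-\theta_2| .
\]
It satisfies all the conditions on the cost in~\cite[Assumption~1]{LC}, with $\tilde\theta=2$, $c_\J=\eta=R_0=1$ and $\delta_J=1/2$. Choose
\[
m=\gamma_1=\gamma_2=8,\qquad\sigma(t)=\sqrt{12}\,e^{-2t},\qquad\tau=1/4 ,
\]
so that \eqref{eq:printed} holds with $\kappa=6$.

In the variable $z$, let $\rho_t=\mathcal N(0,\Sigma_t)$ with $\Sigma_t=e^{-4t}I_2$. Since $j$ is even, $b_t=0$ for every $\beta$. Since $A+A^\top=16I_2$, the covariance equation $\dot\Sigma_t=-A\Sigma_t-\Sigma_tA^\top+\sigma(t)^2I_2$ holds. So $\rho$ solves \eqref{eq:FP} for every $\beta$, and
\[
E[\rho_t]=e^{-4t}>E[\rho_0]e^{-6t}\quad(t>0),
\qquad
\min_{t\in[0,T^*]}E[\rho_t]=\epsilon^{2/3}>\epsilon\quad(0<\epsilon<1).
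\]
Both printed conclusions fail.

\section{Conclusion}

Global convergence of M-CBO in the mean-field law follows from two test functions, the energy and a backward heat kernel. The second keeps the consensus policy near the optimum on any finite time interval, and the first then obeys a linear differential inequality. The decay rate is limited by the friction and by the noise schedule. As in~\cite[Theorem~4]{LC}, the result concerns the mean-field equation on a finite horizon. We make no claim about finitely many agents or about the adaptive variant Adam-CBO.

\appendix

\section{Weak Solutions of the Mean Field Equation}\label{app:weak}

Let $\mathcal L_s=(b_s-Az)\cdot\nabla+\frac12\sigma(s)^2\Delta$.

\begin{definition}\label{def:weak}
A curve $\rho\in\mathcal C([0,T],\mathcal P_4(\R^{2D}))$ starting at $\rho_0$ is a weak solution of \eqref{eq:FP} if $\frac{\mathrm d}{\mathrm ds}\int\phi\dd\rho_s=\int\mathcal L_s\phi\dd\rho_s$ for all $\phi\in\mathcal C_c^\infty(\R^{2D})$.
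\end{definition}

The weight $e^{-\beta j}$ is positive, bounded and continuous, so $u_s$ and $b_s$ are continuous in $s$. We use the equation in the form
\begin{equation}\label{eq:weak}
\frac{\mathrm d}{\mathrm ds}\int\psi(s,z)\dd\rho_s=\int(\partial_s+\mathcal L_s)\psi\dd\rho_s ,
\end{equation}
where $\psi$ is smooth in $z$, and $\psi,\partial_s\psi,\nabla\psi,\Delta\psi$ are jointly continuous and $O(1+|z|^2)$ uniformly in $s$.

To justify this, take $\chi\in\mathcal C_c^\infty$ equal to $1$ near the origin. For $\chi(z/n)\psi(s,z)$, identity \eqref{eq:weak} follows from Definition~\ref{def:weak} and the product rule. Integrate it in time and let $n\to\infty$. All integrands are $O(1+|z|^3)$ uniformly in $n$, and the fourth moments of $\rho_s$ are bounded, so dominated convergence gives the integrated form of \eqref{eq:weak}. The right side of \eqref{eq:weak} is continuous in $s$, so the differential form follows.

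\section{Global Convergence in the Mean Field Law}\label{app:conv}

Let $\rho$ be a solution on $[0,T]$, and let $0<\underline\sigma\le\sigma\le\overline\sigma$ on that interval. The constants
\[
R=\Big(2E[\rho_0]+\frac{T}{2\gamma}+2DT\overline\sigma^2\Big)^{1/2},\qquad
K=\frac{Te^{2\|A\|T}}{\underline\sigma^2},\qquad S=2T\overline\sigma^2
\]
do not depend on $\beta$ or on the solution.

\begin{lemma}\label{lem:energy}
For $t\in[0,T]$,
\begin{equation}\label{eq:energy}
\frac{\mathrm d}{\mathrm dt}E[\rho_t]\le-2\gamma E[\rho_t]+|b_t|\sqrt{2E[\rho_t]}+D\sigma(t)^2 .
\end{equation}
If $|b_s|\le1$ for all $s\in[0,t)$, then $\int|z|\dd\rho_t\le\sqrt{2E[\rho_t]}\le R$.
\end{lemma}
\begin{proof}
Taking $\psi=|z|^2/2$ in \eqref{eq:weak} gives
\begin{equation}\label{eq:identity}
\frac{\mathrm d}{\mathrm dt}E[\rho_t]=\int(b_t-Az)\cdot z\dd\rho_t+D\sigma(t)^2 .
\end{equation}
Now \eqref{eq:energy} follows from \eqref{eq:A} and the Cauchy--Schwarz inequality. Since $\sqrt{2E}\le2\gamma E+\frac1{4\gamma}$, the right side of \eqref{eq:energy} is at most $\frac1{4\gamma}+D\overline\sigma^2$ while $|b|\le1$. Integrating in time gives the second claim.
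\end{proof}

The next lemma replaces the mollifier estimate. What matters is that its loss is only polynomial in $a$.

\begin{lemma}\label{lem:heat}
If $t\in[0,T]$ and $|b_s|\le1$ for all $s\in[0,t)$, then for every $a>0$,
\[
\int e^{-a|z|^2}\dd\rho_t\ \ge\ \frac{e^{-K}}{(1+aS)^{D}}\int e^{-2a|z|^2}\dd\rho_0 .
\]
\end{lemma}
\begin{proof}
The heat kernel $G(v,y)=v^{-D}e^{-|y|^2/(2v)}$ on $\R^{2D}$ satisfies $\partial_vG=\frac12\Delta G$ and $\nabla G=-yG/v$. For $s\in[0,t]$, define a variance $v_s$ and a center $h_s$ by
\[
v_s=\frac1{2a}+\int_s^t\sigma(r)^2\dd r,\qquad \dot h_s=b_s-Ah_s,\quad h_t=0 .
\]
Put $y=z-h_s$ and $\psi(s,z)=G(v_s,y)$. In $(\partial_s+\mathcal L_s)\psi$, the derivative of $v_s$ cancels the Laplacian and the derivative of $h_s$ cancels $b_s$. By \eqref{eq:A}, what remains is
\[
(\partial_s+\mathcal L_s)\psi=-Ay\cdot\nabla G=\frac{y\cdot Ay}{v_s}\,G\ \ge\ 0 .
\]
So $\int\psi\dd\rho_s$ is nondecreasing by \eqref{eq:weak}. Comparing $s=t$ with $s=0$ gives
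\[
\int e^{-a|z|^2}\dd\rho_t\ge\Big(\frac{v_t}{v_0}\Big)^{D}\int e^{-|z-h_0|^2/(2v_0)}\dd\rho_0 .
\]
Here $v_0/v_t\le1+aS$. Moreover $|h_0|=|\int_0^te^{sA}b_s\dd s|\le te^{\|A\|T}$ and $v_0\ge\frac1{2a}+\underline\sigma^2t$, so
\[
\frac{|z-h_0|^2}{2v_0}\le\frac{|z|^2}{v_0}+\frac{|h_0|^2}{v_0}\le2a|z|^2+K .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:consensus}]
We may assume $\ell\delta\le1$. Put $q=\frac13\inf_{|x|>\delta/2}j(x)>0$. Since $j\le q$ near $0$ and $j$ grows at most quadratically, there is $L>0$ with
\[
j(x)\le q+L|x|^2\qquad\text{for all }x .
\]
The support condition gives $p:=\rho_0(\{2L|z|^2\le q\})>0$. None of $q,L,p$ depends on $\beta$, so there is $\beta_0$ such that
\begin{equation}\label{eq:beta}
\frac{Re^K}{p}\,(1+\beta LS)^De^{-\beta q}<\frac\delta2\qquad\text{for all }\beta>\beta_0 .
\end{equation}

Let $\beta>\beta_0$, and suppose that $|u_t|\ge\delta$ for some $t\in[0,T]$. By continuity there is a smallest such $t$, possibly $0$. Then $|b_s|\le1$ on $[0,t)$, and Lemma~\ref{lem:heat} with $a=\beta L$ yields
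\[
Z:=\int e^{-\beta j(x)}\dd\rho_t\ \ge\ e^{-\beta q}\int e^{-\beta L|z|^2}\dd\rho_t\ \ge\ \frac{p\,e^{-K}}{(1+\beta LS)^{D}}\,e^{-2\beta q}.
\]
Split the integral $u_t=Z^{-1}\int x\,e^{-\beta j(x)}\dd\rho_t$ at $|x|=\delta/2$. On the outer part $j\ge3q$, so Lemma~\ref{lem:energy} and \eqref{eq:beta} give
\[
|u_t|\le\frac\delta2+\frac{Re^{-3\beta q}}{Z}\le\frac\delta2+\frac{Re^K}{p}\,(1+\beta LS)^De^{-\beta q}<\delta .
\]
This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $T=T^*$ and put $c=(2\gamma-\kappa)E_*-D\sigma_1^2>0$. By Theorem~\ref{thm:consensus}, there is $\beta_0$ such that $|b_t|\le\min\{1,ce^{-\kappa T}/R\}$ on $[0,T]$ whenever $\beta>\beta_0$. Lemma~\ref{lem:energy} and $\kappa\le2\sigma_2$ then give
\[
\frac{\mathrm d}{\mathrm dt}E[\rho_t]+2\gamma E[\rho_t]\le ce^{-\kappa T}+D\sigma_1^2e^{-2\sigma_2t}\le(2\gamma-\kappa)E_*e^{-\kappa t}.
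\]
Hence $e^{2\gamma t}\big(E[\rho_t]-E_*e^{-\kappa t}\big)$ is nonincreasing. It is nonpositive at $t=0$, which proves \eqref{eq:decay}. Setting $t=T^*$ gives \eqref{eq:reach}. Finally,
\[
W_2^2(\rho_t,\delta_{(\tilde\theta,0)})=\int\big(|\theta-\tilde\theta|^2+|\omega|^2\big)\dd\rho_t\le2\max\{1,m\}E[\rho_t].\qedhere
\]
\end{proof}

\section{Sharpness of the Parameter Conditions}\label{app:sharp}

This appendix is not used in the convergence proof.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
\textbf{Part (a).}
Let $\bar z_t=\int z\dd\rho_t$ and $V(t)=\frac12\int|z-\bar z_t|^2\dd\rho_t\le E[\rho_t]$. The law $\rho_0$ has positive energy and its support contains $0$, so it is not a point mass and $V(0)>0$. Put $\Gamma=\max\{\gamma_1,\gamma_2\}$. By \eqref{eq:weak}, the mean satisfies $\frac{\mathrm d}{\mathrm dt}\bar z_t=b_t-A\bar z_t$, and therefore
\[
V'(t)=-\int(z-\bar z_t)\cdot A(z-\bar z_t)\dd\rho_t+D\sigma(t)^2\ge-2\Gamma V(t)+D\sigma(t)^2 .
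\]
Let $c_0=\min\{V(0),D\sigma_1^2/(2\Gamma)\}$ and $g(t)=c_0e^{-2\sigma_2t}$. Then $g(0)\le V(0)$ and $g'+2\Gamma g\le D\sigma^2$, so $V\ge g$. Consequently,
\[
\min_{t\in[0,T^*]}E[\rho_t]\ge c_0e^{-2\sigma_2T^*}=c_0\Big(\frac{\epsilon}{E_*}\Big)^{2\sigma_2/\kappa}.
\]
If $\kappa>2\sigma_2$, this exceeds $\epsilon$ for all small $\epsilon$.

\textbf{Part (b).}
If $\gamma_1\le\gamma_2$, let $\rho_0$ be a centered Gaussian of the prescribed energy on the subspace $\{w=0\}$. Otherwise use the subspace $\{x=0\}$. In both cases $\int z\dd\rho_0=0$, and $z\cdot Az=\gamma|z|^2$ on the support. By \eqref{eq:identity}, the derivative of $E[\rho_t]$ at $t=0$ is $-2\gamma E_*+D\sigma_1^2$ for every $\beta$. The two sides of \eqref{eq:decay} agree at $t=0$, so \eqref{eq:decay} requires this derivative to be at most $-\kappa E_*$.

\textbf{Part (c).}
Fix $t\in[0,T]$ and put $P_s=e^{-(t-s)A}$ for $s\in[0,t]$. By \eqref{eq:A}, $\|P_s\|\le1$. For $\psi=\frac12|P_sz|^2$,
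\[
(\partial_s+\mathcal L_s)\psi=P_sb_s\cdot P_sz+\tfrac12\sigma(s)^2\|P_s\|_F^2 .
\]
Integrating \eqref{eq:weak} over $[0,t]$ gives
\[
E[\rho_t]-\bar E(t)=\int_0^t\!\!\int P_sb_s\cdot P_sz\dd\rho_s\dd s .
\]
For large $\beta$, Theorem~\ref{thm:consensus} gives $|b_s|\le\min\{1,\delta/R\}$ on $[0,T]$. By Lemma~\ref{lem:energy}, the right side is then at most $\delta t$ in absolute value.
\end{proof}

\end{document}
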